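# Mixing Times of the Pólya–Gamma Gibbs Sampler for Bayesian ICA: Global Convergence at Low Noise and Traps at High Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian independent component analysis (ICA) with the hyperbolic secant source prior has a conjugate Pólya–Gamma sampler, `Gibbs-ICE`. We show that it is geometrically ergodic for every data set, and then study its mixing time modulo signed permutations. For this we take the square, correctly specified model, fix the dimension and the known noise level $\sigma$, and let the sample size $N$ grow.

From any compact set of invertible starting matrices, the sampler mixes within $(\log N)^4$ iterations if $\sigma$ is small enough. Within the basin of the true matrix, the worst-case mixing time is $\log N/(2\gamma\sigma^2)$ for an explicit $\gamma$, up to a factor tending to one as $\sigma\to0$. Adding a sweep of conjugate group moves keeps the global guarantee and replaces this time by about $2.54\log N$, whatever the dimension $d\ge2$ and the mixing matrix. In contrast, for some mixing matrices in every dimension $d\ge2$, large noise traps `Gibbs-ICE` for a time exponential in $N$.

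## 1 Introduction

Independent component analysis represents an observed vector as $x=As+\text{noise}$, where the sources $s$ have independent non-Gaussian coordinates and the mixing matrix $A$ is unknown. MacKay (1996) showed that the classical tanh learning rule is maximum likelihood for sources with density proportional to $1/\cosh s$. Datta, Ghosh and Polson (2024) wrote this density as a Pólya–Gamma scale mixture and obtained a fully conjugate Gibbs sampler, `Gibbs-ICE`.

Their theory concerns the posterior of the noiseless model. It leaves open whether the sampler reaches its target, and how long that takes. The target is not log-concave, it has $2^dd!$ symmetric modes, and the chain carries $2Nd$ latent variables. An analysis that starts at a mode assumes that the separation problem has already been solved.

We give four results.

1. `Gibbs-ICE` is geometrically ergodic for all data and all noise levels (Theorem 1).
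2. At low noise it finds the sources and equilibrates from any invertible starting matrix in polylogarithmic time (Theorem 2).
3. Within the basin of the truth we identify the low-noise constant in its mixing time, which grows like $\sigma^{-2}$. A conjugate modification, `Sweep-ICE`, removes this factor and has a universal constant (Theorem 3).
4. At high noise the likelihood can have false local maxima that hold `Gibbs-ICE` for exponential time. This happens already for a $2\times2$ matrix with condition number 3 (Theorem 4).

The last three results assume that the data follow the model. They hold as $N\to\infty$ with $d$ and $\sigma$ fixed.

Section 2 sets up the model and Section 3 defines the samplers. Section 4 states the theorems and outlines the argument, and Section 5 discusses their limits. The proofs are in Appendix A.

### 1.1 Connections with Previous Work

Pólya–Gamma augmentation is due to Polson, Scott and Windle (2013). Its convergence in logistic regression is studied by Choi and Hobert (2013), Lee and Zhang (2024), and Brown and Khare (2026). Awadelkarim et al. (2026) and de la Cruz and Humeniy (2026) prove geometric ergodicity for linear scale mixture models. The design matrix is known in these works, whereas in ICA it is the unknown.

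The closest quantitative results are those of Ascolani and Zanella (2024). They use posterior asymptotics to bound mixing times of hierarchical Gibbs samplers independently of $N$, from warm starts or starts placed near the maximum likelihood estimator. Ascolani, Lavenant and Zanella (2024) allow cold starts under log-concavity. Theorem 2 needs neither a warm start nor log-concavity.

Sahu and Roberts (1999) relate Gibbs rates to EM rates through a Gaussian approximation. The slowing of EM for ICA at low noise was observed by Bermond and Cardoso (1999) and Petersen, Winther and Hansen (2005). Theorem 3 gives a total variation counterpart with matching bounds. Our modification uses the group moves of Liu and Sabatti (2000), in the spirit of interweaving (Yu and Meng, 2011). Its large-sample limit is a coordinatewise form of the auxiliary function method of Ono and Miyabe (2010).

For the geometry of ICA objectives, see Amari, Chen and Cichocki (1997) on local stability, Delfosse and Loubaton (1995) and Palmer, Kreutz-Delgado and Makeig (2010) on one-unit contrasts, and D. Jin (2026) on the quartic contrast over the orthogonal group. Escaping a saddle by comparing two coupled trajectories is an idea of C. Jin et al. (2017). The link between high-noise likelihoods and moment matching is developed by Katsevich and Bandeira (2023).

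## 2 Hierarchical Independent Components Analysis

### 2.1 The generative model and the posterior

The model is
$$x_n=As_n+\sigma z_n\in\mathbb R^d,\qquad n=1,\dots,N .$$
The $z_n$ are standard Gaussian, the $s_{ni}$ have density $1/(\pi\cosh s)$, and the entries of the $d\times d$ matrix $A$ have prior $\mathcal N(0,\sigma_2^2)$. All these variables are independent, and $\sigma,\sigma_2>0$ are known.

Let $X$ and $S$ have columns $x_n$ and $s_n$. Write $a_i$ for the columns of $A$ and $w_i^\top$ for the rows of $W=A^{-1}$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

Let $p$ be the density of four times a $PG(1,0)$ variable, so that $\int e^{-\omega s^2/2}p(\omega)\,d\omega=1/\cosh s$. The augmented posterior is
$$\Pi(A,S,\Omega)\propto\exp\Big(-\frac{|X-AS|^2}{2\sigma^2}-\frac{|A|^2}{2\sigma_2^2}\Big)\prod_{n,i}e^{-\omega_{ni}s_{ni}^2/2}\,p(\omega_{ni}).\tag{1}$$

### 2.2 The noiseless likelihood

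Fix a true matrix $A_\star\in\mathrm{GL}(d)$. With $x=A_\star s$ and $\tau(y)=\tanh(y)/y$, put
$$L(A)=\sum_i\mathbb E\log\cosh(w_i^\top x)-\log|\det W|,\qquad Z_i(A)=\mathbb E[\tau(w_i^\top x)xx^\top],$$
and $\Sigma=\mathbb Exx^\top=\frac{\pi^2}4A_\star A_\star^\top$.

The function $L$ is smooth and has compact sublevel sets in $\mathrm{GL}(d)$. Let $\mathcal G$ be the group of signed permutation matrices. We call the matrices $A_\star g$, $g\in\mathcal G$, the *modes*, and write $d_\pm(A)$ for the distance from $A$ to the nearest one.

## 3 Gibbs Sampling Strategies

**`Gibbs-ICE`.** One iteration from $(A,S)$ draws from the three conditionals of (1).

1. Draw $\omega_{ni}\sim4\,PG(1,2|s_{ni}|)$, and set $\Omega_n=\mathrm{diag}(\omega_{n1},\dots,\omega_{nd})$.
2. Draw $s_n\sim\mathcal N(\sigma^{-2}\Lambda_n^{-1}A^\top x_n,\Lambda_n^{-1})$, where $\Lambda_n=\sigma^{-2}A^\top A+\Omega_n$.
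3. Set $A=N^{-1}XS^\top V^{-1}+\sigma N^{-1/2}\,\Xi V^{-1/2}$. Here $V=N^{-1}(SS^\top+\sigma^2\sigma_2^{-2}I)$ and $\Xi$ is a standard Gaussian matrix.

**`Sweep-ICE`.** At low noise, $A$ and $S$ nearly determine each other, so steps 2 and 3 move very little. We add moves that change both and keep $AS$ fixed.

4. Redraw $\Omega$ as in step 1. For each of the $d^2$ pairs $(i,j)$, in lexicographic order, replace $(A,S)$ by $(Ae^{-\theta E_{ij}},e^{\theta E_{ij}}S)$, where $E_{ij}$ is the matrix unit. Up to a constant, the log density of $\theta$ is
$$-\frac12\sum_n\omega_{ni}(s_{ni}+\theta s_{nj})^2-\frac{|a_j-\theta a_i|^2}{2\sigma_2^2}\qquad(i\ne j),$$
$$(N-d)\theta-\frac{e^{2\theta}}2\sum_n\omega_{ni}s_{ni}^2-\frac{e^{-2\theta}|a_i|^2}{2\sigma_2^2}\qquad(i=j).$$

In the first case $\theta$ is Gaussian, and in the second $e^{2\theta}$ is generalized inverse Gaussian. Each move samples (1) conditionally on a group orbit, so it preserves $\Pi$. The sweep costs $O(Nd^2)$ operations.

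**Limiting maps.** To each sampler we attach a map $F$ and a step size $\eta$.

For `Gibbs-ICE`,
$$\eta=\sigma^2,\qquad F(A)=A+\sigma^2b(A),\qquad b(A)=-\nabla L(A)\,(W\Sigma W^\top)^{-1}.$$

For `Sweep-ICE`, $\eta=1$. Starting at $W'=W$, minimize
$$Q_A(W')=\frac12\sum_iw_i'^\top Z_i(A)w_i'-\log|\det W'|$$
successively along the curves $e^{\theta E_{ij}}W'$, in the order of step 4. Then $F(A)$ is the inverse of the final $W'$.

The *basin* $\mathcal B$ is the set of matrices that converge to a mode, under the flow $\dot A=b(A)$ in the first case and under iteration of $F$ in the second. It is open and does not depend on $\sigma$.

## 4 Theoretical Results

**Theorem 1 (Geometric ergodicity).** *For all $N,d,\sigma,\sigma_2$ and every data matrix $X$, `Gibbs-ICE` is geometrically ergodic.*

**Model assumptions and mixing time.** From now on the data are generated by the model with $A=A_\star$. The quantities $d\ge2$, $\sigma$ and $\sigma_2$ are fixed as $N\to\infty$.

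Call an event *invariant* if it is unchanged by $(A,S)\mapsto(Ag,g^{-1}S)$ for every $g\in\mathcal G$. These are the events that do not depend on the labels and signs of the sources. For compact $\mathcal K_0\subset\mathrm{GL}(d)$, let
$$D(t)=\sup_{A_0\in\mathcal K_0,\ S_0}\ \sup_{E\text{ invariant}}\big|\,\mathbb P\big((A_t,S_t)\in E\mid X\big)-\Pi(E)\big| .$$
The initial sources $S_0$ are arbitrary. For a fixed $\varepsilon\in(0,1)$, let $t_{\rm mix}(\mathcal K_0)$ be the first time from which $D$ stays at most $\varepsilon$.

**Theorem 2 (Global mixing at low noise).** *For every $A_\star$ and every compact $\mathcal K_0\subset\mathrm{GL}(d)$ there is $\sigma_0>0$ such that, for each $\sigma\le\sigma_0$, both samplers satisfy*
$$t_{\rm mix}(\mathcal K_0)\le(\log N)^4$$
*with probability tending to one.*

Let $G=0.9159\ldots$ be Catalan's constant, and define
$$\mathsf H[K]=\frac{\pi^2}8|K|^2+\sum_{i\ne j}K_{ij}K_{ji},\qquad\gamma=\frac4{\pi^2}\min_{K\ne0}\frac{\mathsf H[K]}{|A_\star K|^2},$$
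$$\lambda_\star=\bigg(\frac{1+\sqrt{1+16G^2-\pi^2G}}{4G}\bigg)^2=0.8212\ldots$$

**Theorem 3 (Sharp low-noise mixing times).** *Put*
$$T_N=\frac{\log N}{2\gamma\sigma^2}\ \text{ for Gibbs-ICE},\qquad T_N=\frac{\log N}{2\log(1/\lambda_\star)}\approx2.54\log N\ \text{ for Sweep-ICE}.$$
*Let $\mathcal K_0$ be a compact subset of the sampler's basin that contains a neighborhood of $A_\star$, and let $\kappa>0$. There is $\sigma_0>0$ such that, for each $\sigma\le\sigma_0$ and each $\varepsilon\in(0,1)$,*
$$(1-\kappa)T_N\le t_{\rm mix}(\mathcal K_0)\le(1+\kappa)T_N$$
*with probability tending to one.*

**Theorem 4 (Traps at high noise).** *For every $d\ge2$ there are $A_\star$, a compact $\mathcal K_0\subset\mathrm{GL}(d)$ and $\sigma_1$ with the following property. For each $\sigma\ge\sigma_1$ there is $c>0$ such that `Gibbs-ICE` has $t_{\rm mix}(\mathcal K_0)\ge e^{cN}$ with probability tending to one. For $d=2$ one may take $A_\star=\mathrm{diag}(3,1)R_{\pi/8}$, where $R_\theta$ is rotation by $\theta$.*

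The geometric input to Theorem 2 is the following lemma.

**Lemma 5 (Strict saddles).** *At every critical point of $L$ other than a mode, the Hessian has a negative eigenvalue. At a mode $A$, the Hessian in the direction $AK$ is $\mathsf H[K]$, which is positive definite.*

The proof of Theorem 2 then has three parts.

- The chain follows $F$, and the difference of two coupled chains follows the derivative of $F$ (Lemma 8). The matrix $A_t$ alone is not Markov, so we must control the memory held in the latent variables.
- Relative entropy bounds the sum of squared increments of $A_t$ (Lemma 9). The chain must therefore almost stand still during some window of length of order $\log N$.
- It can stand still only near a critical point. Near a saddle, a statistically undetectable perturbation would grow to order one during the window. Hence the chain is near a mode, where the coupling contracts.

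**On the size of the constants.** For orthogonal $A_\star$ we have $\gamma=\frac12-\frac4{\pi^2}$, so $T_N\approx5.28\,\sigma^{-2}\log N$ for `Gibbs-ICE`. At $\sigma=0.01$ and $N=500$ this is about $3\times10^5$ iterations, against about 16 for `Sweep-ICE`. Datta, Ghosh and Polson use 4,000 iterations at these values. The theorem is asymptotic, so this comparison is only indicative.

## 5 Discussion

`Gibbs-ICE` has two different difficulties. At low noise it is globally reliable but slow by a factor $\sigma^{-2}$, which one extra conjugate sweep removes. At high noise the obstacle is the likelihood itself. Theorem 4 shows that the restriction on $\sigma$ in Theorem 2 cannot simply be dropped.

Several questions remain. We do not track how $\sigma_0$ or the required sample size depend on $d$. We do not claim that the exponent 4 in Theorem 2 is optimal, nor prove that the basin in Theorem 3 has full measure. Misspecified sources and `Sweep-ICE` at high noise are not treated.

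## Appendix A. Additional Theoretical Results

### A.1 Pólya–Gamma variables and geometric ergodicity

Let $Y_1,Y_2,\dots$ be independent standard exponentials. By the series representation of Polson, Scott and Windle, the draw in step 1 can be realized for all $s$ at once as
$$\omega(s)=\sum_{k\ge1}\frac{2Y_k}{\pi^2(k-\frac12)^2+s^2},\qquad\mathbb E\,\omega(s)=\tau(s).$$
Put $\zeta=\sup_kk^{-1}(Y_1+\dots+Y_k)$. Chernoff's bound shows that $\zeta$ has an exponential tail.

**Lemma 6.** *For all $s,\tilde s$ and $j\ge0$,*
$$|\omega^{(j)}(s)|\le\frac{C_j\zeta}{(1+|s|)^{j+1}},\qquad(1+|\tilde s|)\,|\omega(s)-\omega(\tilde s)|\le C\zeta|s-\tilde s|,\tag{2}$$
$$\mathbb E\,\omega(s)^{-1}\le C(1+|s|),\qquad\mathrm{KL}\big(\omega(s)\,\|\,\omega(\tilde s)\big)\le\tfrac12(s-\tilde s)^2.\tag{3}$$

*Proof.* The weights in the series decrease with $k$, so summation by parts gives $\omega(s)\le\zeta\tau(s)$. Termwise differentiation then gives the first bound in (2). For the second, use the mean value theorem if $|s-\tilde s|\le(1+|\tilde s|)/2$, and use $0\le\omega\le\zeta$ otherwise.

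With $k=\lceil|s|\rceil+2$ we have $\omega(s)\ge2(Y_1+\dots+Y_k)/(\pi^2k^2+s^2)$. This gives the inverse moment.

The density of $\omega(s)$ is $\cosh(s)e^{-\omega s^2/2}p(\omega)$. The divergence therefore equals
$$\log\cosh s-\log\cosh\tilde s+\tfrac12\tau(s)(\tilde s^2-s^2).$$
By convexity of $\log\cosh$, this is at most $\frac12\tau(s)(s-\tilde s)^2$. ∎

**Proof of Theorem 1.** From time one on, $S_t$ is a Markov chain and $A_t$ is drawn from $\Pi(\cdot\mid S_t)$. It suffices to treat $S_t$. This chain is Feller and has a positive transition density, so it is aperiodic and compact sets are small.

The mean $\mu_n$ in step 2 minimizes $\sigma^{-2}|x_n-As|^2+s^\top\Omega_ns$. Comparison with $s=0$ gives $\mu_n^\top\Omega_n\mu_n\le|x_n|^2/\sigma^2$. Also $\Lambda_n^{-1}\preceq\Omega_n^{-1}$. The new sources therefore satisfy
$$\mathbb E[s_{ni}'^2\mid A,\Omega]\le(1+|x_n|^2/\sigma^2)/\omega_{ni}.$$
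By (3), $\mathbb E[|S'|^2\mid S]\le C(1+|S|)\le\frac12|S|^2+C'$. This drift condition implies geometric ergodicity (Meyn and Tweedie, Theorem 15.0.1). ∎

### A.2 Critical points and the limiting maps

**Proof of Lemma 5.** Use the coordinates $B=WA_\star$. The sources have characteristic function $\operatorname{sech}(\pi t/2)$, and
$$\log\cosh y=\int_0^\infty\frac{1-\cos ty}{t\sinh(\pi t/2)}\,dt.$$
Hence, up to a constant,
$$L=\sum_i\int_0^\infty\Big(1-\prod_j\operatorname{sech}(tB_{ij})\Big)\frac{dt}{t\sinh t}-\log|\det B|.$$
Put
$$\nu_i(dt)=\prod_j\operatorname{sech}(tB_{ij})\frac{t\,dt}{\sinh t},\qquad c_{ij}=\int\tau(tB_{ij})\,d\nu_i,\qquad q_{ij}=\frac{c_{ij}}{\int d\nu_i}\in(0,1].$$
The gradient has entries $c_{ij}B_{ij}-(B^{-1})_{ji}$. The Hessian in a direction $H$ is
$$\sum_{i,j}H_{ij}^2\int\operatorname{sech}^2(tB_{ij})\,d\nu_i-\sum_i\int\Big(\sum_jH_{ij}\tanh(tB_{ij})\Big)^2d\nu_i+\operatorname{tr}\big((B^{-1}H)^2\big).\tag{4}$$

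At $B=I$ each $\nu_i$ equals $\nu(dt)=t\,dt/(\sinh t\cosh t)$, and
$$\int d\nu=\frac{\pi^2}8,\qquad\int\tau\,d\nu=1,\qquad\int\tanh^2d\nu=\frac12.\tag{5}$$
Thus (4) equals $\mathsf H[H]$, which is positive definite because $\pi^2>8$. The other modes follow by symmetry.

Now let $B$ be critical. Then $P_{ij}=c_{ij}B_{ij}^2=B_{ij}(B^{-1})_{ji}$ is a doubly stochastic matrix. Its $i$th row sum is $\mathbb E[y_i\tanh y_i]$, where $y=Bs$. The sources are symmetric and unimodal, so Anderson's inequality gives
$$1=\mathbb E[y_i\tanh y_i]\ge\mathbb E[B_{ij}s_j\tanh(B_{ij}s_j)].$$
The right side increases strictly with $|B_{ij}|$ and equals 1 at $|B_{ij}|=1$. Hence $|B_{ij}|\le1$. If all $P_{ij}\in\{0,1\}$, the same calculation shows that $B\in\mathcal G$.

Otherwise choose $(a,b)$ to minimize $q_{ij}$ among the pairs with $0<P_{ij}<1$. Write $c=c_{ab}$, $\beta=|B_{ab}|$ and $P=P_{ab}$. Take
$$H_{ij}=\mathbf 1_{\{i=a,\,j=b\}}-cB_{ib}B_{aj},\qquad\text{so that}\quad H_{ab}=1-P.$$
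Using $(B^{-1})_{ba}=cB_{ab}$, we find
$$\operatorname{tr}\big((B^{-1}H)^2\big)=2c(P-1),\qquad\sum_{i,j}c_{ij}H_{ij}^2=c(1-2P+\varrho),$$
where
$$\varrho=\sum_{i,j}P_{ib}P_{aj}\frac{q_{ab}q_{ij}}{q_{ib}q_{aj}}.$$
The fraction equals 1 when $i=a$ or $j=b$. In every other term of positive weight it is at most $1/q_{ab}$, by the choice of $(a,b)$. Therefore
$$c(\varrho-1)\le(1-P)^2\Big(\frac c{q_{ab}}-c\Big)=(1-P)^2\int\big(1-\tau(t\beta)\big)\,d\nu_a.$$

Drop the middle term of (4), and use $\operatorname{sech}^2\le\tau$ in every entry except $(a,b)$. The Hessian is then at most
$$-(1-P)^2\int k(t\beta)\,d\nu_a(t),\qquad k=2\tau-2+\tanh^2 .\tag{6}$$

With $u=\tanh x$, the sign of $k(x)$ is that of $2u/(2-u^2)-\operatorname{artanh}u$. This function vanishes at 0 and tends to $-\infty$ at 1, and its derivative has the sign of $2-3u^2$. So $k$ changes sign exactly once, from positive to negative, at some $x_0>0$.

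Under $x=t\beta$, the measure $\nu_a$ becomes $\psi(x)\nu(dx)$ with
$$\psi(x)=\beta^{-2}\frac{\sinh x}{\sinh(x/\beta)}\prod_{j\ne b}\operatorname{sech}(xB_{aj}/\beta).$$
Since $\beta\le1$, the function $\psi$ is positive and nonincreasing. By (5),
$$\int k\psi\,d\nu\ge\psi(x_0)\int k\,d\nu=\psi(x_0)\,\frac{10-\pi^2}4>0 .$$
Thus (6) is negative. ∎

By Sard's theorem, choose a regular value $l>\max_{\mathcal K_0}L$, and put $\mathcal K=\{L\le l\}$. The modes minimize $L$, so they are interior points of $\mathcal K$. Until Section A.6, constants $c,C$ may depend on $\mathcal K$, $A_\star$ and $\sigma_2$, but not on $N$ or on small $\sigma$. Constants $C_\sigma$ may also depend on $\sigma$.

**Lemma 7.** *For small $\sigma$, both maps $F$ fix the critical points of $L$ and satisfy*
$$L(F(A))\le L(A)-c\eta|\nabla L(A)|^2\quad\text{on }\mathcal K.\tag{7}$$
*At a critical point other than a mode, $DF$ has spectral radius at least $1+c'\eta$, with $c'>0$ depending on the point. At a mode, $DF$ is diagonalizable with positive eigenvalues. The largest is $\lambda=1-\gamma\sigma^2$ for `Gibbs-ICE` and $\lambda=\lambda_\star$ for `Sweep-ICE`.*

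*Proof.* The field $b$ is the negative gradient of $L$ for the metric $\operatorname{tr}(\dot AW\Sigma W^\top\dot A^\top)$, which equals $\frac{\pi^2}4|\dot A|^2$ at a mode. All claims for `Gibbs-ICE` follow from this and Lemma 5.

For `Sweep-ICE`, concavity of $u\mapsto\log\cosh\sqrt u$ gives
$$L(A')-L(A)\le Q_A(W')-Q_A(W),$$
and the two sides have the same gradient at $W'=W$. Along each curve, $Q_A$ is coercive in $\theta$ with positive second derivative. So the minimizer $\theta_{ij}$ is smooth in $A$, and all $\theta_{ij}$ vanish at critical points.

On $\mathcal K$, each move lowers $Q_A$ by at least $c\theta_{ij}^2$. The derivative along the curve just before the move is $O(|\theta_{ij}|)$. Hence $|\nabla L(A)|\le C\sum|\theta_{ij}|$, and (7) follows.

Let $H$ and $J$ be the Hessian of $L$ and the derivative of $F$ at a critical point. Expanding (7) to second order gives
$$\langle Jv,HJv\rangle\le\langle v,Hv\rangle-c|Hv|^2\le\langle v,Hv\rangle-c'|\langle v,Hv\rangle|.$$
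If $\langle v,Hv\rangle<0$, then $J^tv$ grows geometrically. So $J$ has spectral radius above one.

At a mode use the relative coordinates $(I+K)W$. Integrating $-\operatorname{sech}'(s)=\int_0^\infty t\sin(ts)\operatorname{sech}(\pi t/2)\,dt$ against $ds/s$ gives $\mathbb E\tau(s)=8G/\pi^2$. The Hessian of $Q_A$ is therefore
$$2G\sum_{i\ne j}K_{ij}^2+2\sum_iK_{ii}^2+\sum_{i\ne j}K_{ij}K_{ji}.$$
The linearized sweep multiplies $K_{ii}$ by $1-\pi^2/16$. For $i<j$ it acts by
$$K_{ij}'=K_{ij}-\frac{\frac{\pi^2}8K_{ij}+K_{ji}}{2G},\qquad K_{ji}'=K_{ji}-\frac{\frac{\pi^2}8K_{ji}+K_{ij}'}{2G}.$$
The eigenvalues of this block solve $(2G\lambda-2G+\pi^2/8)^2=\lambda$. They are distinct and positive, and the larger is $\lambda_\star>1-\pi^2/16$. ∎

### A.3 Pathwise approximation

We drive all trajectories by the same random variables. Iteration $t\to t+1$ uses independent copies $\omega_{ni}(\cdot)$ of the function in Section A.1, standard Gaussian vectors $z_{n,t}$ in step 2, and $\Xi$ in step 3. Step 4 uses further copies of $\omega(\cdot)$ and a standard Gaussian for each move with $i\ne j$.

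For $i=j$, the variable $u=e^{2\theta}\sum_n\omega_{ni}s_{ni}^2$ has the $\chi^2_{N-d}$ law tilted by $e^{-\beta/u}$. Along the paths considered below, $\beta=O(N)$, so the tilt changes the law by $O(N^{-1/2})$ in total variation. We follow at most $(\log N)^5$ iterations. We may therefore use untilted variables in all pathwise arguments, at a total cost of $o(1)$.

Let $\xi_{n,t}$ be $1+|z_{n,t}|$ plus the sum of the variables $\zeta$ attached to observation $n$ in that iteration. The $\xi_{n,t}$ are i.i.d. with exponential tails. Put
$$m_n=1+|x_n|,\qquad e_{n,t}=(x_n-A_ts_{n,t})/\sigma .$$
Step 4 does not change $e_{n,t}$. Call a trajectory *slow* during a period if each individual update in that period moves $A$ by at most $(\log N)^{-5/4}$.

**Lemma 8.** *For small $\sigma$ there is an event, determined by the data and the driving variables, whose probability tends to one. On it the following hold for all $t\le(\log N)^5$ and all trajectories, as long as they remain in $\mathcal K$.*

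*(a) $|A_1-F(A_0)|\le C\sigma$. For $t\ge1$,*
$$|e_{n,t}|\le C\xi_{n,t-1}m_n,\qquad|A_{t+1}-F(A_t)|\le C\sigma\eta .$$

*(b) Let two trajectories satisfy the bound on $e$ in (a) at a time $t_0\ge1$ and share their driving variables from then on. Suppose that the second is slow and that $|e_{n,t_0}-\tilde e_{n,t_0}|\le\xi_{n,t_0-1}m_nr_{t_0}$ for all $n$. Put $v_t=A_t-\tilde A_t$ and $r_{t+1}=\sigma(|v_t|+r_t)$. Then, for $t\ge t_0$,*
$$|v_{t+1}-F(A_t)+F(\tilde A_t)|\le C\sigma\eta|v_t|+C\sigma^2\sqrt\eta\;r_t,\qquad\sum_n|e_{n,t}-\tilde e_{n,t}|^2\le CNr_t^2 .$$

*Proof.* A bar denotes an average over $n$. We write $M_n=C(\xi_{n,t-1}\xi_{n,t}m_n)^C$ for a sufficiently large $C$, with $\xi_{n,-1}=1$.

*The event.* We require the following at every iteration:

- $\overline{M^2}\le C$ and $\max_nm_n\le C\log N$;
- $|\overline{zx^\top}|\le\sigma^2$, $|\overline{zz^\top}-I|\le\sigma$ and $|\overline{xx^\top}-\Sigma|\le C\sigma$;
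- $\Xi/\sqrt N$, the Gaussians of step 4 divided by $\sqrt N$, and the quantities $\chi^2_{N-d}/N-1$ have size at most $\sigma^2$;
- each function $A\mapsto\overline{\omega_{ni}(w_i^\top x_n)x_nx_n^\top}$ is within $C\sigma$ of $Z_i$ in $C^1$ on a neighborhood of $\mathcal K$.

The noise in the data changes the relevant expectations by $O(\sigma)$. Each requirement fails with probability at most $C_\sigma/N$, by exponential tails or Chebyshev's inequality. For the last one, apply Chebyshev's inequality in a Sobolev norm that dominates $C^1$, using (2). One more requirement is added below.

*One step.* Put $\Gamma_n=W^\top\Omega_nW$ and $R_n=(I+\sigma^2\Gamma_n)^{-1}$, where $\Omega_n$ is evaluated at $s_n=W(x_n-\sigma e_n)$. Steps 2 and 3 can be written as
$$f_n=\sigma R_n\Gamma_nx_n+R_n^{1/2}z_n,\qquad s_n'=W(x_n-\sigma f_n),$$
$$\Delta:=A'-A=\Big(\sigma\,\overline{fs'^\top}-\frac{\sigma^2}{N\sigma_2^2}A\Big)V^{-1}+\frac\sigma{\sqrt N}\,\Xi V^{-1/2},\qquad e_n'=f_n-\frac{\Delta s_n'}\sigma .$$
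Whatever $e$ is, $|f_n|+|s_n'|\le C\xi_{n,t}m_n$. It follows that $|V-W\Sigma W^\top|\le C\sigma$, that $|\Delta|\le C\sigma$, and that $|e_n'|\le C\xi_{n,t}m_n$.

Now suppose that $e$ obeys the bound in (a), and let $\Omega_n^0$ be $\Omega_n$ at $e_n=0$. By (2), the remainder
$$f_n-z_n-\sigma W^\top\Omega_n^0Wx_n$$
and its first derivatives in $(A,e_n)$ are bounded by $\sigma^2M_n$.

For two states put $\delta=|A-\tilde A|$ and $u_n=|e_n-\tilde e_n|$. Write $O_1(h)$ for a quantity of size at most $Ch$ whose values at the two states differ by at most $Ch(\delta+\overline{Mu})$. Since
$$\nabla L(A)=\big(I-W^\top\mathbb E[\tanh(Wx)x^\top]\big)W^\top,\qquad x=A_\star s,$$
averaging gives
$$\overline{fs'^\top}=-\sigma\nabla L(A)+O_1(\sigma^2),\qquad V=W\Sigma W^\top+O_1(\sigma),\qquad\Delta=\sigma^2b(A)+O_1(\sigma^3).\tag{8}$$

The outcome of step 4 is a smooth function of $A'$, of $1/N$, of the scaled driving variables, and of the matrices
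$$\overline{\omega_{ni}(w_i'^\top y_n)y_ny_n^\top},\qquad y_n=x_n-\sigma e_n'.$$
These matrices equal $Z_i(A')+O_1(\sigma)$, where $O_1$ now refers to the primed states. Step 4 therefore returns
$$F(A')+O_1(\sigma).\tag{9}$$
This proves (a).

*Memory.* The weights $M_n$ are unbounded, so the dependence of $f_n$ on $e_n$ needs a bound free of $m_n$. Drop the index $n$, write $\xi=\xi_{n,t}$, and first take $A=\tilde A$. The resolvent identity gives
$$\sigma R\Gamma x-\sigma\tilde R\tilde\Gamma x=\sigma RW^\top(\Omega-\tilde\Omega)W\tilde Rx.$$
Moreover,
$$W\tilde Rx=\tilde s+\sigma W\tilde R\tilde e-\sigma^2W\tilde RW^\top\tilde\Omega\tilde s,\qquad|\tilde\Omega\tilde s|\le C\xi .$$
The second bound in (2) controls $(\Omega-\tilde\Omega)\tilde s$. Since $|s-\tilde s|\le C\sigma u$ and $|R^{1/2}-\tilde R^{1/2}|\le C\sigma^3\xi u$, we obtain
$$|f-\tilde f|\le C\sigma^2\xi^2(1+|\tilde e|)u.$$
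Allowing $A\ne\tilde A$ and using (8),
$$u_n'\le C\sigma^2\xi_{n,t}^2(1+|\tilde e_n|)u_n+\sigma M_n\big(\delta+\sigma\overline{Mu}\big).\tag{10}$$

Next, $\tilde f=(I-\tilde R)\tilde e+\sigma\tilde R\tilde W^\top\tilde\Omega\tilde s+\tilde R^{1/2}z$, and $\|I-\tilde R\|_{\rm op}\le\xi/(1+\xi)$. Slowness gives $|\tilde\Delta\tilde s'|/\sigma\le\xi$ for large $N$. Hence $|\tilde e_{n,t}|\le h_{n,t}$, where, dropping $n$ again,
$$h_{t_0}=C\xi_{t_0-1}m,\qquad h_{t+1}=\frac{\xi_t}{1+\xi_t}h_t+C\xi_t .$$
Define also
$$\Theta_{t_0}=\xi_{t_0-1}m,\qquad\Theta_{t+1}=C\sigma\xi_t^2(1+h_t)\Theta_t+M .$$
These processes do not depend on the trajectories, and they are independent across $n$.

Let $\phi(h)=\exp(h^{2/5})$. We claim that, for all $j,k\ge1$,
$$\mathbb E\big[\xi_t^j\,\phi(h_{t+1})^k\mid h_t=h\big]\le C_{j,k}(1+h)^{-j}\phi(h)^k.\tag{11}$$
Indeed, $\phi(h_{t+1})\le\phi(h)\phi(C\xi_t)$ always. This handles bounded $h$. It also handles the event $\xi_t>h^{1/3}$, by the exponential tail of $\xi_t$. If $h$ is large and $\xi_t\le h^{1/3}$, then $h_{t+1}\le h-h^{2/3}/3$, so $\phi(h_{t+1})\le\phi(h)e^{-ch^{1/15}}$. This proves (11).

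All moments of $\phi(h_{t_0})$ are finite, because $\xi$ and $m$ have exponential tails. By (11), the moments of $\phi(h_t)$ are bounded in $t$, and
$$\|\phi(h_{t+1})\Theta_{t+1}\|_{L^4}\le C\sigma\|\phi(h_t)\Theta_t\|_{L^4}+C.$$
Thus $\mathbb E\Theta_t^4\le C$ for small $\sigma$. We add to our event the requirement $\overline{\Theta_t^2}\le C$ for all pairs $t_0\le t$. Each pair fails with probability $O(1/N)$.

On the event, $\overline{M\Theta_t}\le C$. Induction in (10) now gives $u_{n,t}\le\Theta_{n,t}r_t$. Substituting in (8) and (9) proves (b). ∎

By (7) and (a),
$$L(A_{t+1})\le L(A_t)-c\eta|\nabla L(A_t)|^2+C\sigma\eta\qquad(t\ge1).$$
Since $l$ is a regular value, trajectories started in $\mathcal K_0$ or near a mode stay in $\mathcal K$ when $\sigma$ is small.

From here on we condition on the data. For data in a set of probability tending to one, the event of Lemma 8 has conditional probability $1-o(1)$. All estimates below are uniform in the starting state.

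### A.4 Entropy dissipation and posterior concentration

**Lemma 9.** *For small $\sigma$ and a start in $\mathcal K_0$, there is an event $\mathcal R$ of probability $1-o(1)$ such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal R}\sum\min\big(|A^{\rm new}-A^{\rm old}|^2,1\big)\Big]\le C_\sigma .$$
*The sum runs over all individual updates in iterations $2,\dots,(\log N)^5$.*

*Proof.* We first bound the relative entropy after one step. The marginal density of $X$ is at most $(2\pi\sigma^2)^{-Nd/2}$. Jensen's inequality over the prior of $A$ then gives
$$-\log\Pi(S)\le C_\sigma(N+|X|^2+|S|^2).$$
The first draw of $S$ is a mixture of Gaussians. Its second moment is at most $C_\sigma N$, and its entropy is at least $-C_\sigma N$ because $\mathbb E\omega\le1$. So its divergence from the $S$-marginal of $\Pi$ is at most $C_\sigma N$. After $A$ and $\Omega$ are redrawn, the same bound holds for the full state.

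Each later update samples from $\Pi(\cdot\mid\mathcal F)$ for some $\sigma$-field $\mathcal F$. If the current law is $\mu$, the update lowers $\mathrm{KL}(\mu\|\Pi)$ by
$$\mathsf d=\mathbb E_\mu\,\mathrm{KL}\big(\mu(\cdot\mid\mathcal F)\,\|\,\Pi(\cdot\mid\mathcal F)\big).$$
These decrements sum to at most $C_\sigma N$.

Call a conditional law *regular* if, for some matrix $\bar A$, it integrates $\exp\{cN\min(|A-\bar A|^2,1)\}$ to at most $C$. Regularity and $\bar A$ can be taken $\mathcal F$-measurable. The variational formula for relative entropy, applied before and after the update, gives
$$\mathbb E\big[\mathbf 1_{\rm regular}\min(|A^{\rm new}-A^{\rm old}|^2,1)\big]\le C(\mathsf d+1)/N .$$

On the event of Lemma 8, every conditional law that is used is regular. In step 3 it is Gaussian with covariance $O(1/N)$. In step 4, $\theta$ has a log-concave density with bounded mode and curvature at least $cN$ within distance one of that mode. Let $\mathcal R$ be the event that all the laws used are regular, and sum over the updates. ∎

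**Lemma 10.** *For every fixed $\sigma>0$, with probability tending to one,*
$$\Pi\big(d_\pm(A)>N^{-1/2}\log N\big)\le1/N.$$

*Proof.* Let $P_A$ be the law of one observation. Its characteristic function is
$$e^{-\sigma^2|t|^2/2}\prod_i\operatorname{sech}(\pi a_i^\top t/2).$$
At $A_\star$, the derivative of its logarithm in the direction $A_\star K$ is a multiple of $\sum_{i,j}K_{ji}u_j\tanh(\pi u_i/2)$, where $u=A_\star^\top t$. This vanishes identically only if $K=0$.

If $P_A=P_{A_\star}$, second cumulants show that $A_\star^{-1}A$ is orthogonal, and fourth cumulants show that it lies in $\mathcal G$. Also, $P_A$ leaves every compact set as $|A|\to\infty$. Hence the Hellinger distance from $P_A$ to $P_{A_\star}$ is at least $c_\sigma\min(d_\pm(A),1)$.

By data processing, $\mathrm{KL}(P_A\|P_{A'})\le C_\sigma|A-A'|^2$. So $\{|A|\le N\}$ has Hellinger entropy $O(\log N)$ at scale $N^{-1/2}$, and its complement has prior mass at most $e^{-cN^2}$. Jensen's inequality on the $N^{-1/2}$-ball about $A_\star$ shows that the integrated likelihood ratio is at least $N^{-C}$ with probability tending to one.

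The Hellinger tests of Ghosal, Ghosh and van der Vaart (2000, Section 7) have errors at most $e^{-c_\sigma\log^2N}$ at the stated radius. This proves the claim. ∎

### A.5 Proofs of Theorems 2 and 3

**Linearization.** Let $J=DF$ at a critical point. Split the tangent space as $E^+\oplus E^-$, where $E^+$ belongs to the eigenvalues of largest modulus. By Lemma 7 there is a norm $\|v\|=\max(\|v^+\|,\|v^-\|)$, independent of $\sigma$, such that
$$\|Jv^+\|\ge\alpha\|v^+\|,\qquad\|Jv^-\|\le(\alpha-4\rho\eta)\|v^-\|$$
for all sufficiently small $\rho>0$. At a saddle, $\alpha\ge1+3\rho\eta$. At a mode, $\alpha=\|J\|=\lambda$.

Fix such a $\rho\le1/8$. On a small ball about the critical point, with radius independent of $\sigma$, Lemma 8(b) gives for small $\sigma$
$$\|v_{t+1}-Jv_t\|\le\rho\eta(\|v_t\|+r_t),\qquad r_{t+1}\le\rho(\|v_t\|+r_t).\tag{12}$$
Therefore the cone $\max(\|v^-\|,r)\le\|v^+\|$ is invariant, and inside it
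$$\|v_{t+1}^+\|\ge(\alpha-2\rho\eta)\|v_t^+\|.\tag{13}$$
At a mode, (12) also gives
$$\max(\|v_{t+1}\|,r_{t+1})\le(\lambda+2\rho\eta)\max(\|v_t\|,r_t).\tag{14}$$
By Lemma 8(a), a trajectory that starts in the ball of half the radius about a mode stays in the full ball.

**Mixing near a mode.** Let $\Pi^g$ be $\Pi$ conditioned on $|A-A_\star g|\le N^{-1/2}\log N$. By symmetry and Lemma 10, $\Pi^g\le C\Pi$, and $\Pi^g$ agrees with $\Pi$ on invariant events up to $o(1)$.

Start a reference chain from $\Pi^g$. Its law after every update is at most $\Pi$ divided by the probability of the conditioning event. By Lemmas 8(a) and 10, it stays within $N^{-1/2}\log N$ of $A_\star g$ for $(\log N)^5$ iterations, with probability $1-o(1)$. So it is slow, and its law remains within $o(1)$ of $\Pi^g$.

Couple to it a chain started near $A_\star g$ with arbitrary $S_0$. Apply (14) from time one, with $r_1=C$. After
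$$\frac{(\frac12+o(1))\log N}{-\log(\lambda+2\rho\eta)}\tag{15}$$
iterations we have $|v_t|+r_t=o(N^{-1/2})$. Lemma 8(b) then gives $|S_t-\tilde S_t|=o(1)$.

By (3), the next draws of $\Omega$ can be made equal with probability $1-o(1)$. Given a common $\Omega$, the two Gaussian laws in step 2 have divergence at most $C_\sigma N|v_t|^2=o(1)$. Once the sources agree, step 3 makes the chains coincide. Thus the law of the chain is within $o(1)$ of $\Pi^g$ from the time (15) until $(\log N)^5$.

At every later time the law is within $o(1)$ of a measure bounded by $C\Pi$. The chain is therefore near a mode with probability $1-o(1)$. Applying the previous paragraph again shows that the distance on invariant events stays $o(1)$ forever.

**Proof of Theorem 3.** The set $\mathcal K_0$ is a compact subset of the basin. By Lemma 8(a) and Gronwall's inequality, for small $\sigma$ the chain enters the half ball about a mode within $C/\eta$ iterations. The upper bound follows from (15), on taking $\rho$ and then $\sigma_0$ small.

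For the lower bound, start at $A_\star+hU$, where $U\in E^+$ is a unit vector and $h>0$ is small and independent of $\sigma$. Couple with the reference chain at $A_\star$. Then
$$v_2=h\lambda^2U+O(h^2+\sigma),\qquad r_2=O(\sigma),$$
so $(v_2,r_2)$ lies in the cone. By (13), $|v_t|\ge c(\lambda-2\rho\eta)^t$.

For $t\le(1-\kappa/2)T_N$ and small $\rho,\sigma$, this exceeds $3N^{-1/2}\log N$. Thus $d_\pm(A_t)>N^{-1/2}\log N$ with probability $1-o(1)$. This event is invariant and has posterior probability $o(1)$, so $D(t)\to1$. ∎

**Proof of Theorem 2.** Cover the compact set of saddles in $\mathcal K$ by finitely many of the half balls constructed above. Divide the iterations from 2 to $\frac12(\log N)^4$ into windows of length $\ell=C_\sigma\log N$, with a large constant.

By Lemma 9, in some window the expected sum of squared moves on $\mathcal R$ is $O((\log N)^{-3})$. The window depends on the data and the start, but not on the driving variables. With probability $1-o(1)$, the sum is at most $(\log N)^{-5/2}$. The trajectory is then slow, and by the Cauchy–Schwarz inequality it moves a total distance $o(1)$ during the window. Call such a trajectory *still*.

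Let the window begin at time $t_0-1$. For a still trajectory, Lemma 8(a) and (7) give
$$|\nabla L(A_{t_0-1})|^2\le C\sigma+o(1).$$
For small $\sigma$, the matrix $A_{t_0-1}$ therefore lies in the half ball of a mode or in one of the chosen half balls about the saddles. We show that the second case has probability $o(1)$.

In that case choose a unit vector $U\in E^+$ for the saddle. Define a second trajectory that uses the same driving variables, except that in the first iteration of the window $\Xi$ is replaced by
$$\Xi+\sigma^{-1}N^{-1/2}UV^{1/2}.$$
This adds $U/N$ to the outcome of step 3. Make no change if $A_{t_0-1}$ lies in none of the chosen half balls, or if $V$ violates the bound in the proof of Lemma 8.

The shift is $o(1)$ and is determined before $\Xi$ is drawn. So the two trajectories have laws within $o(1)$ in total variation, and both are still with probability $1-o(1)$.

The two trajectories have the same sources after step 3. If step 4 follows, their group elements are $I+o(1)$ by stillness. These elements differ only through the prior terms, by $O(N^{-2})$. For both samplers, then,
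$$v_{t_0}=N^{-1}(U+o(1)),\qquad r_{t_0}=C/(\sigma N).$$
Two applications of Lemma 8(b) give
$$v_{t_0+2}=N^{-1}\big(J^2U+O(\rho+\sigma)\big),\qquad r_{t_0+2}=O(\sigma/N).$$
For small $\rho$ and $\sigma$ this pair lies in the cone. Both trajectories stay in the ball, so by (13) their distance at the end of the window is at least
$$cN^{-1}(1+\rho\eta)^{\ell-3}\ge1.$$
This contradicts stillness.

Hence $A_{t_0-1}$ lies in the half ball of a mode with probability $1-o(1)$. By the Markov property and (15), a further $C_\sigma\log N$ iterations suffice. ∎

### A.6 Proof of Theorem 4

Write $\mathcal D(A)=\mathrm{KL}(P_{A_\star}\|P_A)$.

**The likelihood at high noise.** Put $\epsilon=1/\sigma$, and let $\Delta_k(A)$ be the difference of the $k$th moment tensors of $As$ and $A_\star s$. We claim that, uniformly for $A$ in compact sets,
$$\sqrt{\mathcal D(A)}=(1+O(\epsilon))\Big(\frac{\epsilon^4}4|\Delta_2|^2+\frac{\epsilon^8}{48}|\Delta_4|^2\Big)^{1/2}+O(\epsilon^6).\tag{16}$$

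Rescale an observation to $x=\epsilon y+z$, with $y=As$. Its density relative to the standard Gaussian is $q_A(x)=\mathbb E\,e^{\epsilon x^\top y-\epsilon^2|y|^2/2}$. The vector $y$ is symmetric with exponential tails. For $|x|\le\epsilon^{-1/2}$, Taylor's formula therefore gives
$$q_A(x)=1+\frac{\epsilon^2}2\langle\mathbb Ey^{\otimes2},\mathrm{He}_2(x)\rangle+\frac{\epsilon^4}{24}\langle\mathbb Ey^{\otimes4},\mathrm{He}_4(x)\rangle+O\big(\epsilon^6(1+|x|)^6\big),$$
where $\mathrm{He}_k$ are the Hermite tensors.

On this region $q_A=1+O(\epsilon)$, so
$$q_{A_\star}\log(q_{A_\star}/q_A)-q_{A_\star}+q_A=\tfrac12(1+O(\epsilon))(q_A-q_{A_\star})^2.$$
The complement has probability $O(e^{-c/\sqrt\epsilon})$ under both laws. Since $|\log q_A(x)|\le C(1+|x|^2)$, its contribution is negligible. Hermite orthogonality gives (16).

**A false minimum.** We have $\Delta_2(A)=0$ exactly when $A=A_\star O$ with $O$ orthogonal. The fourth cumulant of the sources is nonzero. On this manifold $|\Delta_4|^2$ is therefore a positive multiple of
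$$\Psi(A)=\Big|\sum_ia_i^{\otimes4}-\sum_ia_{\star i}^{\otimes4}\Big|^2.$$

Let $d=2$. The sum of the fourth tensor powers of the columns of $R_\theta$ has entries
$$T_{1111}=T_{2222}=\frac{3+\cos4\theta}4,\qquad T_{1122}=\frac{1-\cos4\theta}4,\qquad T_{1112}=-T_{1222}=\frac{\sin4\theta}4 .$$
For $A_\star=\mathrm{diag}(3,1)R_{\pi/8}$ and $A=\mathrm{diag}(3,1)R_\theta$, this gives
$$16\,\Psi=7048(1-u^2)+2952(1-u)^2,\qquad u=\sin4\theta .$$
The derivative in $u$ at $u=-1$ is $14096-11808>0$. Hence $A_\dagger=\mathrm{diag}(3,1)R_{-\pi/8}$ is a nondegenerate local minimum of $\Psi$ on the manifold. It is not a mode, because $\Psi(A_\dagger)>0$.

For $d>2$, append the diagonal block $\mu I_{d-2}$ to both $A_\star$ and $A_\dagger$. Consider $A_\dagger e^K$ with $K$ skew, and split $K$ into blocks $K_{11},K_{12},K_{22}$. To second order, the tensor entries with all indices in $\{1,2\}$ increase $\Psi$ by at least $c|K_{11}|^2-C|K_{12}|^2$, with constants independent of $\mu$.

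For $k\ge3$ and $j\ne k$, the entry $T_{kkkj}$ vanishes at $A_\star$ and at $A_\dagger$, and has derivative $\mu^3(A_\dagger K)_{jk}$. These entries add at least $c\mu^6(|K_{12}|^2+|K_{22}|^2)$. The remaining entries agree at $A_\star$ and $A_\dagger$, so they cannot lower $\Psi$. For large $\mu$, the matrix $A_\dagger$ is again a strict local minimum.

Let $\mathcal K_0\subset\mathrm{GL}(d)$ be a closed ball about $A_\dagger$ that contains no mode, and within which $A_\dagger$ is the unique minimizer of $\Psi$ on the manifold. Then
$$\min_{\partial\mathcal K_0}\mathcal D>\mathcal D(A_\dagger)\qquad\text{for all large }\sigma .\tag{17}$$
Otherwise, by (16), boundary points violating (17) would accumulate at a point with $\Delta_2=0$ and $\Psi\le\Psi(A_\dagger)$.

**Trapping.** Fix such a $\sigma$; constants may now depend on it. By (17), the minimizers of $\mathcal D$ in $\mathcal K_0$ form a compact set $\mathcal M$ in its interior, and $\nabla\mathcal D=0$ on $\mathcal M$.

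Let $\ell_N$ be the average marginal log likelihood. By the uniform law of large numbers, $\ell_N$ converges in $C^1(\mathcal K_0)$ to a constant minus $\mathcal D$. The envelopes needed here are quadratic in $x$. Consequently, under $\Pi(\cdot\mid A\in\mathcal K_0)$, the matrix $A$ lies in any prescribed neighborhood of $\mathcal M$ except with probability $e^{-cN}$.

Start from this conditioned posterior. Given $A$, the sources $S'$ after step 2 have law $\Pi(\cdot\mid A)$. The negative log density of each column has Hessian between $\sigma^{-2}A^\top A$ and $\sigma^{-2}A^\top A+I$. By concentration for strongly log-concave laws, $\overline{s's'^\top}$ and $\overline{(x-As')s'^\top}$ lie within any fixed distance of their conditional means, except with probability $e^{-cN}$.

The first mean is at least $cI$, by the Cramér–Rao inequality. The second is $\sigma^2\nabla\ell_N(A)$, by Fisher's identity, and this is arbitrarily small near $\mathcal M$. Step 3 therefore leaves $\mathcal K_0$ with probability at most $e^{-cN}$.

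By stationarity of $\Pi$, the law of the chain killed on leaving $\mathcal K_0$ is at all times bounded by its initial law. So the probability of leaving within $t$ iterations is at most $te^{-cN}$. Some starting state with $A_0\in\mathcal K_0$ thus remains in $\mathcal K_0$ until time $e^{cN/2}$ with probability $1-o(1)$.

By Lemma 10, the invariant event $\{A\in\mathcal K_0\mathcal G\}$ has posterior probability $o(1)$. Hence $t_{\rm mix}(\mathcal K_0)\ge e^{cN/2}$ with probability tending to one. ∎
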